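# Local Influence Sampling on Undirected Weighted Cascade Networks: Tight Bounds in the Arboricity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence estimation asks for the expected number of nodes that a seed set activates, and influence maximization (IM) asks for $k$ seeds that maximize this number. The known worst-case time bounds for both problems are at least linear in the number $n$ of nodes. We show that on undirected graphs under the weighted cascade (WC) model, the cost of estimation is governed by the arboricity $\alpha$ instead.

Our main tool is an index-free algorithm that exactly samples a reverse reachable set *conditioned on meeting a given set* $S$. It estimates the influence of $S$ within relative error $\epsilon$ in $O(|S|)+\tilde O(\alpha^2/\epsilon^2)$ expected time, where $\tilde O$ hides factors polylogarithmic in $n$. We prove that $\Omega(\alpha^2/\epsilon^2)$ queries are necessary. On every undirected graph with $m$ edges, the algorithm also runs in $O(|S|)+\tilde O(m^{2/3}/\epsilon^2)$ expected time. For the linear threshold model with the same weights, the tight dependence is $\alpha/\epsilon^2$.

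For IM under WC, the sampler gives a $(1-1/e-\epsilon)$-approximation among any candidate set $C$ in $\tilde O(|C|\alpha^2/\epsilon^2)$ expected time. If the arboricity is bounded, the degrees follow a power law, and the nodes are listed by degree, then unrestricted IM takes $\tilde O(k/\epsilon^2)$ expected time.

Additional Key Words and Phrases: Influence Maximization; Sampling; Sublinear Algorithms

## 1 INTRODUCTION

A cascade model describes how a product or an opinion spreads from a few users through a social network. Since the work of Kempe et al. [12], two computational problems have been central: estimating the expected influence $\mathsf I(S)$ of a seed set $S$, and finding $k$ seeds of nearly maximum influence. The standard benchmark is the *weighted cascade (WC)* model, in which a node of degree $d$ is activated by each active neighbor with probability $1/d$.

Borgs et al. [3] reduced both problems to sampling *reverse reachable (RR) sets*. Guo et al. [9] accelerated this step by subset sampling and obtained an $O(kn\log n/\epsilon^2)$ bound for IM under WC. Seddighin [20] and Zhang [23] recently obtained nearly linear time for every $k$. For estimation with relative error, forward simulation needs cascades of total size about $n$ [14, 18]. All of these bounds grow with the network, even when the answer is a small number.

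Guo et al. noticed that undirected graphs are special. There, the influence of a set is at most its size plus the number of edges leaving it [19]. From this they derived a heuristic rule for choosing between forward simulation and RR sets. This leaves a basic question: *how much of an undirected network must be read to determine the influence of a seed set?*

Neither of the two estimators answers it, since both need $\Omega(n)$ samples even on a star (Section 2.2). We use a third approach. A random walk starts at the seeds and proposes a single live path, and a small reverse search decides whether this path is the one responsible for activating its endpoint. The walk stops when it first steps back along the edge it just used. The probability that it is accepted at that moment is exactly proportional to $\mathsf I(S)$.

All results below are for simple undirected graphs. They concern WC and the *linear threshold (LT)* model with the same weights. The arboricity $\alpha$ is the least number of forests that cover the edges.

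- **Sampling and estimation.** After $O(|S|)$ setup time, we sample an RR set conditioned on meeting $S$ in $\tilde O(\alpha^2)$ expected time under WC and $\tilde O(\alpha)$ under LT. Estimation costs $O(\epsilon^{-2})$ times as much for constant success probability (Theorem 1). The time per sample is polylogarithmic on graphs of bounded arboricity, and also on expanders of bounded average degree.
- **Dense graphs.** The estimator is sublinear in $m$ on every graph. Beyond the setup, it takes $\tilde O(m^{2/3}/\epsilon^2)$ expected time under WC and $\tilde O(\sqrt m/\epsilon^2)$ under LT (Theorem 2).
- **Maximization.** Under WC, a $(1-1/e-\epsilon)$-approximation among candidates $C$ takes $\tilde O(|C|\alpha^2/\epsilon^2)$ expected time (Theorem 3). If the nodes are listed by degree and the degrees follow a power law with exponent $\beta$, unrestricted IM takes $\tilde O(k\alpha^{\beta+1}/\epsilon^2)$ (Theorem 4).
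- **Lower bounds.** Estimation requires $\Omega(\alpha^2/\epsilon^2)$ queries under WC, $\Omega(\alpha/\epsilon^2)$ under LT, and $\Omega(\sqrt m)$ under both. Choosing one good seed from $C$ under WC requires $\Omega(|C|\alpha^2)$ queries (Theorem 5).

Thus the complexity of estimation in terms of $\alpha$ and $\epsilon$ is determined up to logarithmic factors, and it separates the two models quadratically. In terms of $m$ alone, we leave a gap between $m^{1/2}$ and $m^{2/3}$ for WC.

Section 2 gives definitions and reviews existing solutions. Section 3 presents the sampler, and Section 4 analyzes it on dense graphs. Section 5 applies it to IM. Section 6 proves the lower bounds, and Section 7 discusses further related work.

## 2 PRELIMINARIES

### 2.1 Problem Definition

Let $G=(V,E)$ be a simple undirected graph with $V=\{1,\dots,n\}$, $m$ edges and no isolated nodes. Each edge gives two opposite arcs. Both cascade models are described by a random graph $g$ of *live* arcs [12].

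- **WC model.** Each arc $(u,v)$ is live independently with probability $1/d(v)$.
- **LT model.** Each node independently chooses exactly one incoming arc, uniformly at random, to be live.

A seed set $S$ *activates* the nodes that it reaches in $g$. Table 1 lists the main notation.

**Table 1. Frequently used notation.**

| Notation | Description |
|---|---|
| $d(v)$, $\mathrm{vol}(S)$ | the degree of $v$, and $\sum_{v\in S}d(v)$ |
| $\alpha$ | the arboricity of $G$; always $\alpha=O(\sqrt m)$ [4] |
| $R_g(v)$ | the set of nodes that reach $v$ in $g$, including $v$ |
| $\mathsf I(S)$ | the expected number of nodes activated by $S$ |
| $\mu$ | $\mathsf I(S)/\mathrm{vol}(S)$ |
| $OPT_k(C)$ | the largest influence of $k$ nodes of $C$; $OPT_k=OPT_k(V)$ |

**Definition 1 (Influence Estimation).** Given a nonempty set $S$ and $\epsilon,\delta\in(0,1/2]$, an *$(\epsilon,\delta)$-estimate* is a number that lies in $(1\pm\epsilon)\mathsf I(S)$ with probability at least $1-\delta$.

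An algorithm knows $n$. In one *query* it obtains the degree of any node, or any entry of that node's adjacency list. The lists are in arbitrary order. As in [9], arithmetic and drawing a uniform random number take constant time. Sets of visited nodes are stored in hash tables.

### 2.2 Existing Solutions

A *random RR set* is $R=R_g(v)$ for a uniformly random node $v$. It satisfies $\mathsf I(S)=n\Pr[R\cap S\ne\emptyset]$ [3]. We call a random RR set conditioned on $R\cap S\neq\emptyset$ an *$S$-covered RR set*. Obtaining one by rejection takes $n/\mathsf I(S)$ attempts on average.

Forward simulation averages the sizes of independent cascades. With an index, one WC cascade costs $O(\mathsf I(S))$ expected time [9, Theorem 5], but about $n/\mathsf I(S)$ cascades may be needed.

For example, let $S$ be one leaf of a star. Then $\mathsf I(S)=2$. A random RR set meets $S$ with probability $2/n$, and a cascade leaves $S$ with probability $1/(n-1)$. Both estimators therefore need $\Omega(n)$ samples. The heuristic analysis in [9, Section 6.3] assumes that large cascades can be truncated. In this example they carry half of the influence.

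### 2.3 RR Set Generation

Under WC, the live arcs entering a node can be generated by geometric skipping, in time proportional to one plus their number [9]. We generate them only when needed and remember them.

Let $Y_r(x)$ be the number of live arcs that enter nodes whose distance to $x$ in $g$ is less than $r$. Each node has one live incoming arc on average. Hence each level of a reverse breadth-first search has expected size at most one, and

$$\mathsf E[Y_r(x)]\le r. \tag{1}$$

An event or a random variable is *increasing* if adding live arcs cannot destroy or decrease it. *Decreasing* events are the complements of increasing events.

**Lemma 1 ([10], [1]).** *The following hold under WC.*

1. *(Harris) Decreasing events are positively correlated. If $X$ is increasing and $A$ is a decreasing event, then $\mathsf E[X\mathbf 1_A]\le \mathsf E[X]\Pr[A]$.*
2. *(BK) The probability that two increasing events are witnessed by disjoint sets of live arcs is at most the product of their probabilities.*

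## 3 BACKSTEP

Section 3.1 presents the sampler, which we call BACKSTEP. Section 3.2 bounds its running time, using four lemmas that are proved in Section 3.3.

### 3.1 A Conditional RR Set Generation Scheme

Fix $S$. If $S$ reaches $v$ in a directed graph, the *canonical path* of $v$ is the shortest path from $S$ to $v$ whose node sequence, read backwards, is lexicographically smallest. A canonical path has two properties that we use throughout: its prefixes are canonical, and it remains canonical in every subgraph that contains it.

Choose $v_0\in S$ with probability $d(v_0)/\mathrm{vol}(S)$. Let $v_0,v_1,\dots$ be a simple random walk on $G$, independent of $g$. When $(v_0,\dots,v_t)$ is a simple path, let $g_t$ be $g$ with the arcs of this path forced to be live. Under WC the arcs are added. Under LT they replace the choices of $v_1,\dots,v_t$. Define

$$A_t=\{(v_0,\dots,v_t)\text{ is simple and is the canonical path of }v_t\text{ in }g_t\}.$$

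The two properties give $A_{t+1}\subseteq A_t$. Under WC they also show that, for a fixed walk, $A_t$ is a decreasing event of $g$. Under LT, $A_t$ says only that the walk has neither repeated a node nor returned to $S$.

Let $T\ge1$ be the first $t$ for which $A_t$ fails.

**Lemma 2.** *For every nonnegative function $F$ of a node and a live graph,*

$$\sum_{v\in V}\mathsf E\big[F(v,g)\,\mathbf 1\{S\text{ activates }v\}\big]=\mathrm{vol}(S)\cdot\mathsf E\sum_{t<T}\frac{F(v_t,g_t)}{d(v_t)}.$$

*The terms with $v\in S$ on the left correspond to $t=0$ on the right. In particular, $\mu=\mathsf E\sum_{t<T}1/d(v_t)$.*

*Proof.* Let $\gamma=(x_0,\dots,x_t)$ be a simple path with $x_0\in S$. In both models, $\gamma$ is live with probability $\prod_{i=1}^t1/d(x_i)$. Hence

$$\Pr[(v_0,\dots,v_t)=\gamma]=\frac{d(x_0)}{\mathrm{vol}(S)}\prod_{i=0}^{t-1}\frac1{d(x_i)}=\frac{d(x_t)}{\mathrm{vol}(S)}\Pr[\gamma\text{ is live}]. \tag{2}$$

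Given that the walk follows $\gamma$, the graph $g_t$ has the distribution of $g$ conditioned on $\gamma$ being live. So $\gamma$ contributes $\mathsf E[F(x_t,g)\mathbf 1\{\gamma\text{ is live and canonical in }g\}]$ to the right side. Every activated node has exactly one canonical path, and summing over $\gamma$ proves the lemma. ∎

The weight $1/d(v_t)$ in Lemma 2 is the probability that the walk steps back from $v_t$ to $v_{t-1}$. This suggests Algorithm 1. One run of it is a *trial*, and each trial uses a fresh $g$.

> **Algorithm 1: BACKSTEP$(G,S)$**
>
> 1. Let $U=|S|+\mathrm{vol}(S)$.
> 2. With probability $|S|/U$, **accept** $(s,g)$ for a uniformly random $s\in S$.
> 3. Otherwise draw $v_0$ and $v_1$, and for $t=1,2,\dots$ do:
>    - Draw a uniformly random neighbor $v_{t+1}$ of $v_t$.
>    - If $v_{t+1}=v_{t-1}$, test $A_t$. **Accept** $(v_t,g_t)$ if it holds, and **reject** otherwise.
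>    - Else, if $t$ is a power of two, test $A_t$ and **reject** if it fails.

To test $A_t$ under WC, we first check that the walk is simple. We then search backwards from $v_t$ in $g_t$ to depth $t$. The explored subgraph contains every path of length at most $t$ that ends at $v_t$, so the canonical path can be computed in time linear in its size. Under LT, the test takes $O(t)$ time.

An accepted pair $(v,h)$ is *completed* by continuing the reverse search until $R_h(v)$ is known. The setup, shared by all trials, consists of a hash table for $S$ and an alias table for drawing $v_0$. It takes $O(|S|)$ time.

**Lemma 3.** *A trial accepts with probability exactly $\mathsf I(S)/U$. Given acceptance, its completion is an $S$-covered RR set.*

*Proof.* The event $A_t$ excludes earlier backward steps and earlier failed tests. So the loop accepts at time $t$ if and only if $A_t$ holds and $v_{t+1}=v_{t-1}$. Given $g$ and $v_0,\dots,v_t$, the latter has probability $1/d(v_t)$. The loop is entered with probability $\mathrm{vol}(S)/U$, and Line 2 gives each seed probability $1/U$. By Lemma 2,

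$$\mathsf E[F(\text{output})\,\mathbf 1\{\text{accept}\}]=\frac1U\sum_v\mathsf E[F(v,g)\,\mathbf 1\{S\text{ activates }v\}]$$

for every $F\ge0$. Both claims follow. ∎

In particular, we recover the bound $\mathsf I(\{v\})\le d(v)+1$ of [13, 19].

### 3.2 Influence Estimation: A New Bound

The running time depends on how soon a random walk meets a node of low degree.

**Definition 2.** For $D,H\ge1$, the graph $G$ is *$(D,H)$-shallow* if, from every starting node, the first positive time at which the walk is at a node of degree at most $D$ has expectation at most $H$.

**Lemma 4.** *Every graph is $(8\alpha,O(\log n))$-shallow. If $G$ has average degree $\bar d$ and its normalized Laplacian has second smallest eigenvalue $\lambda>0$, then $G$ is also $(2\bar d,O(\bar d\lambda^{-1}\log n))$-shallow.*

In the next three lemmas, $G$ is $(D,H)$-shallow and $L=3HD$.

**Lemma 5.** *We have $\mathsf E[T]\le H(1+D\mu)$ and $\mathsf E[T^2]\le2L\,\mathsf E[T]$. Also, $\mathsf E|R_g(x)|\le L$ for every node $x$.*

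**Lemma 6.** *For every nonempty $S$, we have $1/\mu=O(H^2(D+H^3))$.*

**Lemma 7.** *Under WC, a trial takes $O(\mathsf E[T^2])$ expected time, and completion adds $O(L\,\mathsf E[T])$ per trial. Under LT, a trial takes $O(\mathsf E[T])$ expected time, and completion adds $O(L)$ per accepted trial.*

**Theorem 1.** *Let $G$ be undirected and $(D,H)$-shallow. Put $W=D^2H^7$ under WC and $W=DH^6$ under LT. After $O(|S|)$ setup time, and without knowing $D$ or $H$, BACKSTEP produces*

- *an $S$-covered RR set in $O(W)$ expected time, and*
- *an $(\epsilon,\delta)$-estimate of $\mathsf I(S)$ in $O(W\epsilon^{-2}\log(1/\delta))$ expected time.*

*On every undirected graph, one can take $W=\tilde O(\alpha^2)$ under WC and $W=\tilde O(\alpha)$ under LT. When $\lambda>0$, one can also take $W=(\bar d\lambda^{-1}\log n)^{O(1)}$.*

*Proof.* Since $U\le2\,\mathrm{vol}(S)$, a trial accepts with probability at least $\mu/2$. Lemmas 5 and 6 give

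$$\mathsf E[T]/\mu\le H(1/\mu+D)=O(DH^6). \tag{3}$$

By Wald's identity and Lemmas 5 and 7, the expected time per completed sample is $O(L\,\mathsf E[T]/\mu)$ under WC and $O(\mathsf E[T]/\mu+L)$ under LT. Both are $O(W)$.

For estimation, run trials until $a=\Theta(\epsilon^{-2}\log(1/\delta))$ of them have accepted. If this takes $N$ trials, output $Ua/N$. Let $p=\mathsf I(S)/U$. The output is too large only if there are $a$ acceptances among the first $a/((1+\epsilon)p)$ trials. It is too small only if there are fewer than $a$ among the first $a/((1-\epsilon)p)$. By Chernoff bounds, each event has probability at most $\delta/2$. The remaining claims follow from Lemma 4. ∎

### 3.3 Theoretical Analysis

**Proof of Lemma 4.** Let $B$ be the set of nodes of degree greater than $D$. Suppose that every real function $f$ supported on $B$ satisfies

$$2\sum_{uv\in E}f(u)f(v)\le(1-\xi)\sum_v d(v)f(v)^2. \tag{4}$$

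Then the nonnegative symmetric matrix $P=\big(\mathbf 1\{uv\in E\}/\sqrt{d(u)d(v)}\big)_{u,v\in B}$ has norm at most $1-\xi$. A walk from $x\in B$ stays in $B$ for $t$ steps with probability

$$d(x)^{-1/2}(P^t\sqrt d)(x)\le(1-\xi)^t\sqrt{2m}.$$

Hence $H=O(\xi^{-1}\log n)$.

For $D=8\alpha$, orient the edges with out-degrees at most $\alpha$. For an edge oriented from $u$ to $v$, use $2f(u)f(v)\le2f(u)^2+f(v)^2/2$. The left side of (4) is then at most $\sum_v(2\alpha+d(v)/2)f(v)^2$, so $\xi=1/4$ works.

For $D=2\bar d$, at least $n/2$ nodes lie outside $B$, so $\mathrm{vol}(B)/(2m)\le1-1/(2\bar d)$. The definition of $\lambda$ and the Cauchy–Schwarz inequality give

$$\sum_{uv\in E}(f(u)-f(v))^2\ge\lambda\Big(\sum_v d(v)f(v)^2-\frac{(\sum_v d(v)f(v))^2}{2m}\Big)\ge\frac{\lambda}{2\bar d}\sum_v d(v)f(v)^2.$$

This is (4) with $\xi=\lambda/(2\bar d)$. ∎

**Proof of Lemma 5.** Fix a time $t$. Let $\sigma_0=t$, and let $\sigma_1<\sigma_2<\cdots$ be the later times at which the walk is at a node of degree at most $D$. Given $g$ and the walk up to time $\sigma_j$, the gap $\sigma_{j+1}-\sigma_j$ has expectation at most $H$.

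For $t=0$, we have $T\le\sum_{j\ge0}\mathbf 1\{\sigma_j<T\}(\sigma_{j+1}-\sigma_j)$. The number of $j\ge1$ with $\sigma_j<T$ is at most $D\sum_{i<T}1/d(v_i)$. Lemma 2 now gives $\mathsf E[T]\le H(1+D\mu)$.

For general $t$, condition on $g$ and $v_0,\dots,v_t$. Let $J\ge1$ be the first index such that the walk steps back immediately after time $\sigma_J$. Then $\mathsf E[J]\le D$, and the event $J\ge j$ is determined by time $\sigma_j$. Therefore

$$\mathsf E[\sigma_J-t]\le H\sum_{j\ge0}\Pr[J\ge j]\le H(1+D).$$

By time $\sigma_J+1$ the walk has repeated a node, so $T\le\sigma_J+1$. Thus the conditional expectation of $T-t$ is at most $H(1+D)+1\le L$. Since $T^2\le2\sum_{t<T}(T-t)$, we obtain $\mathsf E[T^2]\le2L\,\mathsf E[T]$.

Finally, a simple path ending at $x$ is live with the same probability that a walk from $x$ follows it in reverse. So the expected number of live simple paths ending at $x$ equals the expected time of the first repetition in that walk, which is at most $L$. ∎

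**Proof of Lemma 6.** For the same walk, $T$ is at least as large under LT as under WC. By Lemma 2, it suffices to treat WC.

Let $D'=D+64H^3$. Call a node *large* if its degree exceeds $D'$, and *small* otherwise. If the small seeds carry half of $\mathrm{vol}(S)$, then $\mathsf I(S)\ge|S|\ge\mathrm{vol}(S)/(2D')$, and we are done. Otherwise, the set $S_1$ of large seeds carries half of the volume. Let $S_2$ contain each node of $S_1$ independently with probability $\eta=1/(16H^2)$.

Call a simple path *admissible* if its last node is small and all its other nodes are large. Fix an admissible path $\gamma=(x_0,\dots,x_\ell)$ with $x_0\in S_1$ and $\ell\le4H$. Condition on $\gamma$ being live and on $x_0\in S_2$. We claim that, with probability at least $1/(2e)$, no other live admissible path leads from $S_2$ to $x_\ell$.

With probability at least $1/e$, no other arc into $x_\ell$ is live. In that case, following a second path backwards from $x_\ell$ yields a live simple path on large nodes that uses no arc of $\gamma$, ends at some $x_i$ with $i<\ell$, and either

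1. starts in $S_2\setminus\{x_0\}$ (it may have length zero), or
2. has positive length and starts at some $x_j$ with $j<\ell$.

The existence of such a path is independent of the arcs into $x_\ell$.

For fixed $i$, the expected number of live simple paths on large nodes that end at $x_i$ and use no arc of $\gamma$ is at most $H$. Indeed, it is at most the expected time for a walk from $x_i$ to reach a small node. Paths of type 1 thus have expected number at most $\ell\eta H\le1/4$. The first arc of a path of type 2 is live with probability at most $1/D'$, so these paths have expected number at most $\ell^2H/D'\le1/4$. This proves the claim.

Summing over all such $\gamma$, and applying (2) to a walk started from $S_1$, we get

$$\mathsf I(S)\ge\mathsf E[\mathsf I(S_2)]\ge\frac\eta{2e}\sum_\gamma\Pr[\gamma\text{ is live}]\ge\frac{\eta\,\mathrm{vol}(S_1)}{2eD'}\sum_\gamma\Pr[\text{the walk begins with }\gamma].$$

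The walk reaches a small node within $4H$ steps with probability at least $3/4$. The probability that one of its first $4H$ steps goes from a large node to a visited node is at most $(4H)^2/D'\le1/4$. So the last sum is at least $1/2$, and the lemma follows. ∎

**Proof of Lemma 7.** Consider WC, and condition on the whole walk. A path to $v_t$ in $g_t$ uses only arcs of $g$ until it first meets $\{v_0,\dots,v_t\}$. Hence a test at any time $t\le r$ costs $O(X_r)$, where

$$X_r=r+\sum_{i\le r}Y_r(v_i).$$

This variable is increasing in $g$, and its mean is $O(r^2)$ by (1). At most one test occurs at a time in $(2^j,2^{j+1}]$, and only if $A_{2^j}$ holds. By Harris's inequality, the expected cost of a trial is

$$O\Big(1+\sum_{j\ge0}4^j\Pr[T>2^j]\Big)=O(\mathsf E[T^2]).$$

After acceptance at time $t$, completion explores only $\bigcup_{i\le t}R_g(v_i)$. The expected number of live arcs entering nodes of $R_g(x)$ equals $\mathsf E|R_g(x)|\le L$. For a fixed walk, acceptance is a decreasing event. Harris's inequality therefore bounds the conditional cost by $O((t+1)L)$, and $t+1\le T$. Acceptance in Line 2 costs $O(L)$.

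Under LT, the walk and its tests cost $O(T)$ in total, and acceptance does not depend on $g$. Completion adds only nodes of $R_g(v_0)$ to the known path. ∎

## 4 EXTENSION TO DENSE GRAPHS

The quantity $\alpha^2$ can be of order $m$. This section shows that the estimator is nevertheless sublinear. The reason is that a long live path through nodes of high degree is likely to have a shortcut.

**Theorem 2.** *On every undirected graph under WC, the estimator of Theorem 1 takes*

$$O(|S|)+\tilde O\big(\min\{\alpha^2,(\alpha^2m)^{1/3}\}\,\epsilon^{-2}\log(1/\delta)\big)$$

*expected time. The minimum is $O(m^{2/3})$. Under LT, it can be replaced by $\sqrt m$.*

The LT statement follows from Theorem 1 and $\alpha=O(\sqrt m)$. For the rest of this section we consider WC. Fix a nonempty set $B$ of nodes whose degrees are all at least $K\ge2$. The *weight* of a path is the number of its nodes in $B$.

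**Lemma 8.** *For each node $v$ and integer $r\ge1$, a live simple path of weight at least $r$ ends at $v$ with probability at most $4/r$. Such a path starts at $v$ with probability at most $4d(v)/(Kr)$.*

*Proof.* Let $q_1=1$ and $q_{r+1}=q_r-q_r^2/4$. Then $1/q_{r+1}\ge1/q_r+1/4$, so $q_r\le4/r$. We prove the bounds $q_r$ and $q_rd(v)/K$, for all $r$ and $v$, by induction on the allowed length of the path.

If $v\in B$ and $r=1$, both bounds are at least one. In every other case the path needs an arc, which also settles length zero.

Let $q=q_{r-1}$ if $v\in B$, and $q=q_r$ otherwise. Split each event according to the neighbor $u$ of $v$ on the path. The rest of the path avoids $v$, so it is independent of the arcs between $u$ and $v$. By induction, each $u$ contributes probability at most $q/d(v)$ for paths ending at $v$. For paths starting at $v$, it contributes at most $\frac1{d(u)}\cdot\frac{q\,d(u)}K=q/K$.

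If $v\notin B$, a union bound finishes the step. If $v\in B$, write $d=d(v)\ge K$. Harris's inequality bounds the two probabilities by

$$1-(1-q/d)^d\qquad\text{and}\qquad1-(1-q/K)^d\le\frac dK\big(1-(1-q/K)^K\big).$$

For $x\ge2$, we have $1-(1-q/x)^x\le1-(1-q/2)^2=q_r$. This completes the induction. ∎

**Lemma 9.** *Let $N_B=|\{t<T:v_t\in B\}|$. Then $\mathsf E[N_B^2]=O((m/K)^{1/3})\,\mathsf E[N_B]$.*

*Proof.* Let $w(v)$ be the weight of the canonical path of $v$ in $g$, with $w(v)=0$ if $v$ is not activated. For $j\ge1$, put $a_j=\Pr[N_B\ge j]$. Lemma 2 with $F=d(v)\mathbf 1\{v\in B,\ w(v)=j\}$ gives

$$\mathrm{vol}(S)\,a_j=\sum_{v\in B}d(v)\Pr[w(v)=j]. \tag{5}$$

A simple path of weight at least $2r$ has disjoint initial and final pieces, each of weight at least $r$. By Lemma 8 and the BK inequality, such a live path leads from $x$ to $v$ with probability at most $16d(x)/(Kr^2)$.

Suppose $w(v)\ge j+2r$. Let $x$ be the $j$-th node of $B$ on the canonical path of $v$, and let $t$ be its distance from $S$ in $g$. Then $w(x)=j$. The subpath from $x$ to $v$ has weight at least $2r$ and uses only nodes at distance at least $t$.

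A forward search that exposes the arcs leaving nodes at distance less than $t$ determines whether $x$ has distance $t$ and $w(x)=j$. It leaves all other arcs independent. Summing over $t$ and $x$, and using (5), we get

$$\Pr[w(v)\ge j+2r]\le\sum_{x\in B}\Pr[w(x)=j]\,\frac{16d(x)}{Kr^2}=\frac{16\,\mathrm{vol}(S)\,a_j}{Kr^2}.$$

Multiply by $d(v)$ and sum over $v\in B$. By (5) again, $\sum_{i\ge j+2r}a_i\le32m\,a_j/(Kr^2)$.

Take $r=\lceil(m/K)^{1/3}\rceil$, and note that $K\le m$. Since $a_i$ is nonincreasing, $\sum_{i\ge j}a_i\le34r\,a_j$. Hence

$$\mathsf E[N_B^2]\le2\sum_{j\ge1}\sum_{i\ge j}a_i\le68r\,\mathsf E[N_B].\qquad∎$$

**Proof of Theorem 2.** Let $K_0$ be the power of two in $[2\alpha,4\alpha)$. For each power of two $K$ with $2\le K<K_0$, let $B_K$ contain the nodes of degree in $[K,2K)$. Let $B_{K_0}$ contain those of degree at least $K_0$.

Lemma 2 gives $\mathsf E[N_{B_K}]\le2K\mu$ for $K<K_0$. By (3) and Lemma 4, $\mathsf E[N_{B_{K_0}}]\le\mathsf E[T]=\tilde O(\alpha\mu)$. So Lemma 9 gives $\mathsf E[N_{B_K}^2]=\tilde O((\alpha^2m)^{1/3}\mu)$ for each of the $O(\log n)$ classes.

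A simple path has at most two nodes of degree one, so $T\le2+\sum_KN_{B_K}$. Also $1\le\mathsf E[T]=\tilde O(\alpha\mu)$ and $\alpha\le(\alpha^2m)^{1/3}$. The Cauchy–Schwarz inequality now yields

$$\mathsf E[T^2]/\mu=\tilde O\big((\alpha^2m)^{1/3}\big).$$

Estimation needs no completion, so by Lemma 7 this bounds the expected time per acceptance. ∎

## 5 INFLUENCE MAXIMIZATION

### 5.1 Prescribed Candidates

Suppose that the seeds must come from a set $C$ with $|C|\ge k$. An RR set that misses $C$ does not affect the greedy algorithm, and BACKSTEP never generates one.

> **Algorithm 2: Local-IM$(G,C,k,\epsilon)$**
>
> 1. Generate $\theta=\lceil48|C|\epsilon^{-2}\ln n\rceil$ independent $C$-covered RR sets.
> 2. Return the set $S^*$ of $k$ nodes of $C$ chosen by greedy maximum coverage.

**Theorem 3.** *On an undirected graph, Algorithm 2 satisfies $\mathsf I(S^*)\ge(1-1/e-\epsilon)OPT_k(C)$ with probability at least $1-1/(2n)$. Its expected time is $O(W|C|\epsilon^{-2}\log n)$, with $W$ as in Theorem 1. This is $\tilde O(|C|\alpha^2/\epsilon^2)$ under WC and $\tilde O(|C|\alpha/\epsilon^2)$ under LT.*

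*Proof.* A set $S\subseteq C$ meets a sample with probability $\mathsf I(S)/\mathsf I(C)$. A uniformly random $k$-subset of $C$ meets it with probability at least $k/|C|$. Hence $p^*=OPT_k(C)/\mathsf I(C)\ge k/|C|$.

For $|S|\le k$, a Chernoff bound shows that the fraction of samples met by $S$ deviates from its mean by more than $\epsilon p^*/2$ with probability at most

$$2\exp(-\theta\epsilon^2p^*/12)\le2n^{-4k}.$$

There are at most $n^k$ nonempty such sets. So, with probability at least $1-1/(2n)$, none of them deviates that much.

After $k$ steps, greedy coverage is at least $1-e^{-k/|O|}$ times the coverage of any nonempty $O\subseteq C$ [17]. Consequently, for all such $O$ with $|O|\le k$,

$$\mathsf I(S^*)\ge(1-e^{-k/|O|})\,\mathsf I(O)-\epsilon\,OPT_k(C). \tag{6}$$

This proves the guarantee. Greedy coverage takes time linear in $|C|$ plus the total size of the samples, so Theorem 1 gives the running time. ∎

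### 5.2 Unrestricted Seeds

Without further information, finding a good seed takes $\Omega(n)$ queries: a star of constant size can be hidden among isolated edges. We therefore assume that the nodes are listed in order of their degrees $d_1\ge\dots\ge d_n$.

**Theorem 4.** *Let $G$ be undirected, with its nodes listed by degree. Let $n_k$ be the number of nodes of degree at least $d_k/(c\,\alpha\log^5n)$, for a suitable absolute constant $c$. Under WC, a seed set of size $k$ and influence at least $(1-1/e-\epsilon)OPT_k$ can be found with probability at least $1-1/n$ in $\tilde O(n_k\alpha^2/\epsilon^2)$ expected time.*

*Suppose in addition that the degrees obey the power law bound*

$$d_j\le(\log n)^{O(1)}(k/j)^{1/(\beta-1)}d_k\qquad\text{for all }j\ge k,$$

*with a constant $\beta>1$. Then the expected time is $\tilde O(k\alpha^{\beta+1}/\epsilon^2)$. Under LT, both bounds improve by a factor $\alpha$.*

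*Proof.* Let $S_0$ be the first $k$ nodes. By Theorem 1, we can compute $\tau$ such that $\mathsf I(S_0)/3\le\tau\le\mathsf I(S_0)$ with probability at least $1-n^{-2}$. Run Algorithm 2 on the following prefix of the list:

$$C=S_0\cup\{v:d(v)+1\ge\tau/(4k)\}.$$

Since $|C|\le n$ always, an incorrect $\tau$ contributes negligibly to the expected time. Assume that $\tau$ is correct.

By Lemmas 4 and 6, $\tau/k=\Omega(d_k/(\alpha\log^5n))$. Thus $|C|\le n_k$. The power law bound gives $n_k=\tilde O(k\alpha^{\beta-1})$, and the time bounds follow.

Let $S^o$ be an optimal seed set, $O=S^o\cap C$, and $x=|O|/k$. Every $v\notin C$ has $\mathsf I(\{v\})\le d(v)+1<OPT_k/(4k)$. By subadditivity,

$$\mathsf I(O)\ge\frac{3+x}4\,OPT_k,$$

and in particular $O\neq\emptyset$. Since $e^{-1/x}\le x/e$, inequality (6) gives

$$\mathsf I(S^*)\ge\Big[\Big(1-\frac xe\Big)\frac{3+x}4-\epsilon\Big]OPT_k.$$

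The product is concave in $x$. It equals $3/4$ at $x=0$ and $1-1/e$ at $x=1$, so it is at least $1-1/e$. The total failure probability is at most $n^{-2}+1/(2n)\le1/n$. ∎

## 6 LOWER BOUNDS

**Theorem 5.** *Let $\Delta$ be a sufficiently large integer and let $\epsilon>0$ be sufficiently small. The following worst-case bounds hold for the expected number of queries of any algorithm that succeeds with probability at least $2/3$ on undirected graphs.*

1. *Estimating the influence of one given node within relative error $\epsilon$ requires $\Omega(\Delta^2/\epsilon^2)$ queries under WC and $\Omega(\Delta/\epsilon^2)$ under LT. This holds on graphs with $\alpha\le\Delta$ and $n=\mathrm{poly}(\Delta/\epsilon)$.*
2. *Under WC, finding a node of $C$ with influence at least $OPT_1(C)/2$ requires $\Omega(|C|\Delta^2)$ queries, for every size $|C|\ge2$. This holds on graphs with $\alpha\le\Delta$ and $n=\mathrm{poly}(|C|\Delta)$.*
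3. *Under either model, estimating the influence of one given node within relative error $1/20$ requires $\Omega(\sqrt m)$ queries.*

### 6.1 Hard Instances

Under WC, reverse searches in a $\Delta$-regular graph can contain about $\Delta^2$ edges. Influence is therefore sensitive to features that occur on a $\Delta^{-2}$ fraction of the edges. Our instances hide such a feature.

A *gadget* starts with $\Delta+1$ groups of $N$ *ordinary* nodes. Every two groups are joined by an independent uniformly random perfect matching. This gives a simple $\Delta$-regular graph $G_0$. Choose $M$ of its edges uniformly at random, subdivide each by a new *connector*, and join every connector to a seed $s$. The fraction of subdivided edges is

$$\rho=M\Big/\Big(N\tbinom{\Delta+1}2\Big),$$

and there are $2/(\rho\Delta)$ ordinary nodes per connector.

The instance $G_\rho$ consists of an even number $Z$ of independent gadgets sharing $s$, padded with isolated edges to $n$ nodes. All names other than $s$, and the orders of all adjacency lists, are uniformly random. Every node except $s$ has degree at most $\Delta$, so the graph is $\Delta$-degenerate and $\alpha\le\Delta$.

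We vary $\rho$ by changing $N$. The values $n$ and $d(s)=ZM$ stay fixed.

The *ideal oracle* with parameter $\rho$ builds a graph as it is queried. It exposes each connector together with its three edges, and it chooses new names and list positions uniformly among the unused ones. Its rules are as follows.

- An unexposed entry in the list of $s$ gives a new connector between two new ordinary nodes.
- For an unexposed entry of an ordinary node $x$, it tosses a coin of bias $\rho$. Heads gives a new connector between $x$ and a new ordinary node. Tails gives a new ordinary node.
- A name that has not been exposed is an endpoint of a new isolated edge.

**Lemma 10.** *For an algorithm making at most $Q$ queries, the answers from $G_\rho$ and from the ideal oracle have total variation distance $O(Q^2/M+Q^2/N+Qn_0/n)$. Here $n_0$ is the number of nodes in the gadgets.*

*Proof.* We may assume that the claimed bound is small. Reveal the matchings, subdivisions, names and list positions only when needed. At most $O(Q)$ nodes and edges are exposed at any time, so each query behaves as follows.

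- A new matching partner is an already exposed node with probability $O(Q/N)$.
- A newly exposed edge is subdivided with probability $\rho\pm O(Q/M)$.
- A new entry of $s$ lies on a uniformly random unexposed edge of some gadget. This edge touches an exposed node with probability $O(Q/N)$.
- An unexposed name belongs to a gadget with probability $O(n_0/n)$.

Apart from these discrepancies, the two processes can be coupled to agree. Summing over the queries proves the lemma. ∎

Put $\kappa=\Delta^2$ under WC and $\kappa=\Delta$ under LT. We use only $\rho=\Theta(1/\kappa)$ and polynomially bounded $Q$. We take $M$, and then $n$, to be polynomials large enough that the error in Lemma 10 is at most $0.01$. Define

$$\psi(\rho)=\mathsf E[\mathsf I(\{s\})]/d(s),$$

where the expectation is over the instance.

**Lemma 11.** *There are constants $0<c_1<c_2$ with the following properties for large $\Delta$. If $c_1/2\le\rho\kappa\le c_1$, then $\psi(\rho)\ge0.9$. If $c_2\le\rho\kappa\le2c_2$, then $\psi(\rho)\le0.4$ under WC and $\psi(\rho)\le0.7$ under LT.*

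*Proof.* **Small $\rho$.** Run a trial of BACKSTEP from $s$. At each time $1\le t<T$, the walk steps back with probability at least $1/\Delta$. By Lemma 7, the trial makes $O(\kappa)$ expected queries. So, with probability $0.99$, it ends within some $Q=O(\kappa)$ queries.

For small $c_1$, the ideal oracle produces no heads in $Q$ queries with probability $0.99$. The exposed graph is then a tree. A rejection requires either a repeated node in a walk with no backward step, or a second path from $s$ to $v_t$. Neither is possible in a tree. By Lemma 10, the trial accepts on $G_\rho$ with probability at least $0.97$. Lemma 3 gives $\psi(\rho)\ge0.9$.

**Large $\rho$, WC.** Fix $G_0$. Couple the live graphs of $G_0$ and of the gadget so that each ordinary node has the same live list entries in both.

An ordinary node $x$ can be activated only if its reverse search in $G_0$ finds a live arc on an edge that is subdivided. By Lemma 8, with $B$ the set of all nodes of $G_0$, this search reaches depth $r$ with probability at most $4/r$. Together with (1), the choice $r=\lceil2/\sqrt\rho\rceil$ gives

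$$\Pr[x\text{ is activated}]\le4/r+\rho r\le5\sqrt\rho.$$

A connector on an edge $xy$ is activated only if its arc from $s$ is live, or the search from $x$ or $y$ finds a live arc on another subdivided edge. Given that $xy$ is subdivided, each other edge is subdivided with probability at most $\rho$. So the connector is activated with probability at most $1/3+10\sqrt\rho$. Altogether,

$$\psi(\rho)\le\frac1{d(s)}+\frac13+10\sqrt\rho+\frac{10}{\Delta\sqrt\rho}.$$

This is at most $0.4$ if $c_2$, and then $\Delta$, are large enough.

**Large $\rho$, LT.** A connector is activated exactly when its reverse walk reaches $s$ before repeating a node. The first step reaches $s$ with probability $1/3$. At every later connector, stepping back is as likely as stepping to $s$. So the probability is at most $\frac13+\frac23\cdot\frac12=\frac23$. Counting all ordinary nodes as activated gives $\psi(\rho)\le1/d(s)+2/3+2/c_2\le0.7$. ∎

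### 6.2 Theoretical Analysis

**Proof of Theorem 5.** We may stop an algorithm after $100$ times its worst-case expected number of queries. This loses at most $0.01$ in success probability. Let $Q$ be the resulting limit. We may assume that $Q$ is at most the order claimed, since otherwise there is nothing to prove.

The gadgets contribute independently to $\mathsf I(\{s\})$. Each contribution lies in $[0,M]$, by Lemma 3 applied to a single gadget. Hence

$$\mathrm{Var}\big[\mathsf I(\{s\})/d(s)\big]\le1/Z. \tag{7}$$

**Part 1.** Let $J=\lfloor1/(50\epsilon)\rfloor$. Choose integer values of $N$ that give $\rho_0<\dots<\rho_J$, with consecutive ratios $1+O(\epsilon)$ and with $\rho_0,\rho_J$ in the two ranges of Lemma 11. This is possible because $M$ is large. Some consecutive pair $\rho,\rho'$ satisfies

$$\psi(\rho)-\psi(\rho')\ge0.2/J\ge10\epsilon.$$

Take $Z=\Theta(\epsilon^{-2})$ with $Z\ge100\epsilon^{-2}$. By (7), $\mathsf I(\{s\})/d(s)$ is within $\epsilon$ of its mean with probability $0.99$. It is also at most $2$. A successful estimate, divided by $d(s)$, is then within $3\epsilon$ of that mean.

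The algorithm therefore distinguishes $G_\rho$ from $G_{\rho'}$ with constant advantage. By Lemma 10, it also distinguishes the two ideal oracles.

These oracles differ only in the bias of their coin, which is tossed at most once per query. The relative entropy between their answers is at most

$$Q\,\frac{(\rho-\rho')^2}{\rho'(1-\rho')}=O(Q\epsilon^2/\kappa).$$

Pinsker's inequality gives $Q=\Omega(\kappa/\epsilon^2)$.

**Part 2.** Give each candidate its own $Z$ gadgets, where $Z$ is a large constant multiple of $|C|$. One uniformly random candidate uses a value $\rho_-$ in the lower range of Lemma 11. All others use a value $\rho_+$ in the upper range.

By (7) and a union bound, with probability $0.99$ the special candidate has influence at least $0.88ZM$ and every other candidate has influence at most $0.42ZM$. The algorithm must then output the special candidate.

The proof of Lemma 10 applies unchanged, with one coin for each candidate. Let $P_i$ be the distribution of the algorithm's view under the ideal oracle when candidate $i$ is special. Let $P_0$ be the distribution when all candidates use $\rho_+$. If $Q_i$ counts the tosses of coin $i$, the chain rule gives

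$$\mathrm{KL}(P_0\,\|\,P_i)=O\big(\mathsf E_{P_0}[Q_i]/\Delta^2\big).$$

Since $\sum_iQ_i\le Q$, Pinsker's and Jensen's inequalities bound the average probability of identifying the special candidate by

$$\frac1{|C|}+O\Big(\sqrt{Q/(|C|\Delta^2)}\Big).$$

This probability must be at least $2/3-0.03$, so $Q=\Omega(|C|\Delta^2)$.

**Part 3.** Take a clique of $h$ nodes containing $s$, and give each clique node two private neighbors. In the first instance these two are leaves. In the second they are adjacent to each other. Add $h^2$ isolated edges, and randomize the names and list orders.

No simple path between clique nodes uses a private node. So the expected number $X$ of activated clique nodes is the same in both instances. A private neighbor of an activated clique node is activated with probability $1$ in the first instance, and at most $1/2+1/4$ in the second. The influences are thus $3X$ and at most $2.5X$. An estimate with relative error $1/20$ distinguishes them.

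The answers agree until a query names or returns a private node. Each of the first $h/2$ queries is the first to do so with probability $O(1/h)$. Hence $Q=\Omega(h)=\Omega(\sqrt m)$. ∎

**Remark.** The restriction to undirected graphs is necessary. Take two disjoint directed cycles of length $n/2$, so that every arc is live. Exchanging the heads of one random arc from each cycle raises every node's influence from $n/2$ to $n$. Detecting the exchange takes $\Omega(n)$ queries, although the arboricity is two.

## 7 ADDITIONAL RELATED WORK

The closest algorithmic precedent is local PageRank estimation on undirected graphs. Wang [22] uses the reversibility of random walks to estimate the PageRank of a node from walks that start at it, and proves a matching lower bound. Bertram and Jensen [2] study personalized PageRank in the same setting. Equation (2) is this reversibility. PageRank, however, is linear in the walk probabilities and has a fixed damping factor. WC influence has no damping and must count a node once, however many live paths reach it.

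For LT, influence is known to be a sum over simple paths [8, 12]. Lim et al. [13] and Schoenebeck and Tao [19] proved degree bounds on influence in undirected graphs. For arbitrary edge probabilities, Feng et al. [6] approximate two-terminal reliability in directed graphs in $\tilde O(nm/\epsilon^2)$ time.

Several of our ingredients are standard. Counting a union through canonical witnesses is the method of Karp, Luby and Madras [11]. Planting one lineage is related to the spine construction for branching processes [15]. Section 4 is in the spirit of the diameter bounds for critical percolation by Nachmias and Peres [16]. Arboricity was used to parameterize sublinear algorithms by Eden et al. [5], and the exposure argument in Lemma 10 follows Goldreich and Ron [7]. Given the sampler, the proof of Theorem 3 is the usual analysis of RR-set algorithms [3, 21].

## 8 CONCLUSION

This paper presents BACKSTEP, an exact local sampler of covered RR sets on undirected graphs. It determines the complexity of influence estimation in terms of arboricity: $\tilde\Theta(\alpha^2/\epsilon^2)$ under WC and $\tilde\Theta(\alpha/\epsilon^2)$ under LT, beyond reading the seeds. It also gives IM algorithms whose time depends on the number of candidates and on the arboricity, and only polylogarithmically on the size of the network. The results are theoretical, and we have not evaluated them experimentally. Whether the $\tilde O(m^{2/3})$ bound for WC can be lowered to $\tilde O(\sqrt m)$ remains open.

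## REFERENCES

[1] J. van den Berg and H. Kesten. 1985. Inequalities with applications to percolation and reliability. *J. Appl. Probab.* 22.

[2] C. Bertram and M. V. Jensen. 2026. Personalized PageRank Estimation in Undirected Graphs. arXiv:2602.10843.

[3] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. 2014. Maximizing Social Influence in Nearly Optimal Time. In *SODA*.

[4] N. Chiba and T. Nishizeki. 1985. Arboricity and subgraph listing algorithms. *SIAM J. Comput.* 14.

[5] T. Eden, D. Ron, and C. Seshadhri. 2019. Sublinear Time Estimation of Degree Distribution Moments: The Arboricity Connection. *SIAM J. Discrete Math.* 33.

[6] W. Feng, Y. Fu, and H. Guo. 2026. Approximating two-terminal network reliability. arXiv:2608.02523.

[7] O. Goldreich and D. Ron. 2002. Property Testing in Bounded Degree Graphs. *Algorithmica* 32.

[8] A. Goyal, W. Lu, and L. V. S. Lakshmanan. 2011. SIMPATH: An Efficient Algorithm for Influence Maximization under the Linear Threshold Model. In *ICDM*.

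[9] Q. Guo, S. Wang, Z. Wei, W. Lin, and J. Tang. 2022. Influence Maximization Revisited: Efficient Sampling with Bound Tightened. *ACM Trans. Database Syst.* doi:10.1145/3533817.

[10] T. E. Harris. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.

[11] R. M. Karp, M. Luby, and N. Madras. 1989. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10.

[12] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the spread of influence through a social network. In *SIGKDD*.

[13] Y. Lim, A. Ozdaglar, and A. Teytelboym. 2015. A Simple Model of Cascades in Networks. Working paper.

[14] B. Lucier, J. Oren, and Y. Singer. 2015. Influence at Scale: Distributed Computation of Complex Contagion in Networks. In *SIGKDD*.

[15] R. Lyons, R. Pemantle, and Y. Peres. 1995. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.* 23.

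[16] A. Nachmias and Y. Peres. 2008. Critical random graphs: Diameter and mixing time. *Ann. Probab.* 36.

[17] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. 1978. An analysis of approximations for maximizing submodular set functions—I. *Math. Program.* 14.

[18] H. T. Nguyen, T. P. Nguyen, T. N. Vu, and T. N. Dinh. 2017. Outward Influence and Cascade Size Estimation in Billion-scale Networks. *Proc. ACM Meas. Anal. Comput. Syst.* 1.

[19] G. Schoenebeck and B. Tao. 2020. Influence Maximization on Undirected Graphs: Toward Closing the $(1-1/e)$ Gap. *ACM Trans. Economics and Comput.* 8.

[20] S. Seddighin. 2026. Maximizing Social Influence in Almost Linear Time. arXiv:2609.36236.

[21] Y. Tang, Y. Shi, and X. Xiao. 2015. Influence Maximization in Near-Linear Time: A Martingale Approach. In *SIGMOD*.

[22] H. Wang. 2024. Revisiting Local PageRank Estimation on Undirected Graphs: Simple and Optimal. In *SIGKDD*.

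[23] Z. Zhang. 2026. Budget-Independent Influence Maximization in Nearly Linear Time. arXiv:2609.23604.
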